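# Eliciting GAI-Decompositions of Growing Degree from Ordinal Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigot, Fargier, Mengin and Zanuttini showed that rankings induced by GAI-decompositions of degree $k$ on $n$ variables are PAC-learnable at a cost of $n^{O(k)}$. We remove the degree from the exponent of $n$ when the learner may choose its comparisons and error is measured on uniform pairs. A target with $t$ tables, unknown scopes and arbitrary real entries is learnt to error $\varepsilon$ in time $\mathrm{poly}(n,t)\,(2^k/\varepsilon)^{O(k)}$. For fixed $\varepsilon$, this is polynomial up to degree $O(\sqrt{\log n})$. The output has degree at most $k$ and at most $t\,(2^k/\varepsilon)^{O(k)}$ tables. Under hardness assumptions, neither the queries nor some restriction on the distribution can be dispensed with.

## 1 INTRODUCTION

A system that helps a user choose among combinatorial objects needs a compact model of her preferences. Generalized additive independence (GAI) provides one, by writing utility as a sum of small tables [2]. The system usually knows neither which variables interact nor how strongly, and the information easiest to obtain is which of two objects the user prefers.

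Bigot, Fargier, Mengin and Zanuttini [3] proved that random comparisons suffice when every table involves at most $k$ of the $n$ variables. Their learner solves a linear program with an unknown for each entry of each possible table. It therefore handles at least $\binom nk$ unknowns even if the target has few tables, and it is polynomial only for constant $k$. They close by proposing active elicitation as a way to create unknowns only as they are needed.

Other methods need more information. The elicitation procedures of [10, 4] are given the scopes, and sparse interpolation [16, 9] finds the scopes from numerical values of the utility. Herin, Perny and Sokolovska [12] identify interactions by multiple kernel learning, and evaluate their approach numerically.

The closest results concern polynomial threshold functions under the uniform distribution. Jackson's Harmonic Sieve [14] learns them with queries, in time polynomial in their total integer weight. That weight can be exponential in the number of terms [11]. The regularity lemma of Diakonikolas, Servedio, Tan and Wan [7] provides approximations of smaller weight, but at a cost of $2^{(k/\varepsilon)^{O(k)}}$, which is exponential in $1/\varepsilon$ and doubly exponential in $k$.

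We give a learner which asks only ordinary comparisons and, with probability $1-\delta$, reaches error $\varepsilon$ on uniform pairs in time
$$\mathrm{poly}(n,t,\log(1/\delta))\cdot(2^k/\varepsilon)^{O(k)},$$
where $t$ is the number of tables. All implicit constants in this paper are absolute. The table entries are unrestricted, and ties count in the error. To our knowledge, no earlier algorithm for this problem is polynomial in $1/\varepsilon$ for each fixed $k$ while keeping the exponents of $n$ and $t$ independent of $k$. Our model is more favourable to the learner than that of [3]. We show that, without either of the two changes, our running time would solve learning problems believed to be hard.

Section 2 fixes the setting. Section 3 shows how to fit a sparse utility across the assignments to a small set of variables. Section 4 proves a dimension-free structural result and derives the learner. Section 5 examines the assumptions, and Section 6 concludes.

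## 2 GAI-DECOMPOSITIONS AND COMPARISONS

Variables are Boolean, and the set of objects is $\chi=\{-1,1\}^n$. We assume $k,t\ge1$ and $0<\varepsilon,\delta\le1/2$.

**Definition 1** (GAI-decomposition). *A GAI-decomposition of $u:\chi\to\mathbb R$ with $t$ tables is an expression $u(o)=\sum_{i=1}^t u_i(o[Z_i])$, where $o[Z_i]$ is the restriction of $o$ to a set $Z_i$ of variables. Its degree is $\max_i|Z_i|$.*

We view a pair of objects as one point $x=(o,o')\in\{-1,1\}^{2n}$, and write $U^\Delta(x)=U(o)-U(o')$ for any utility $U$. The target $u$ has at most $t$ tables and degree at most $k$. Throughout,
$$p=u^\Delta,\qquad f=\operatorname{sgn}p\in\{-1,0,1\}.$$

**Definition 2** (query, error). *A comparison query at $x$ returns $f(x)$. The error of a utility $U$ is $\Pr[\operatorname{sgn}U^\Delta(x)\ne f(x)]$ for uniform $x$.*

Functions on a cube are identified with multilinear polynomials. The monomials $x^A=\prod_{i\in A}x_i$ are orthonormal for $\langle q,q'\rangle=\mathbb E[qq']$, and $\|q\|$ is the associated norm. The target has degree at most $k$ and at most $s=t2^k$ monomials. Conversely, a polynomial gives a GAI-decomposition with one table per monomial.

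**Example 1.** *Let $u(o)=K(o_1+\dots+o_r)+v(o)$, with $K$ huge and $v$ depending on the other variables. Dropping $v$ gives an excellent approximation of $u$ in norm. Yet the first term ties on a fraction $\Theta(r^{-1/2})$ of the pairs, and there $v$ decides. So we cannot ignore $v$ when $r$ is well below $1/\varepsilon^2$, and we cannot afford to enumerate the $2^r$ assignments either.*

The following standard observation lets us take $u$ to be integral.

**Lemma 1.** *The target ranking is induced by a polynomial of degree at most $k$ with at most $s$ monomials and integer coefficients of absolute value at most $s!$.*

*Proof.* Take the coefficients on the support of $u$ as unknowns. Impose $U^\Delta(x)/2\ge1$ where $f(x)=1$, and $U^\Delta(x)/2=0$ where $f(x)=0$. This system is feasible and has entries in $\{-1,0,1\}$. A minimal face of its solution set contains a point obtained by setting some unknowns to zero and solving a nonsingular square subsystem. Multiply this point by the absolute value of the determinant and apply Cramer's rule. □

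From now on $u$ is such a polynomial. We use three external results.

**Fact 1** (hypercontractivity [18, Ch. 9]). *If $q$ has degree at most $k$, then $\mathbb E q^4\le9^k\|q\|^4$. Hence, by the Hölder and Paley–Zygmund inequalities,*
$$\mathbb E|q|\ge3^{-k}\|q\|,\qquad \Pr[\,|q|\ge\|q\|/2\,]\ge9^{-k}/2.$$
*If $h,h'$ are $\sigma$-correlated uniform points of a cube, with $0\le\sigma\le1$, then both lie in a given set of measure $\pi$ with probability at most $\pi^{2/(1+\sigma)}$.*

**Fact 2** (Kushilevitz and Mansour [16]). *Given queries to $g:\{-1,1\}^r\to\{-1,1\}$, one can list $O(\zeta^{-2})$ monomials which, with probability $1-\delta$, include all those whose coefficient in $g$ has absolute value at least $\zeta$. This takes time $\mathrm{poly}(r,1/\zeta,\log(1/\delta))$.*

**Fact 3** (asymptotic Gotsman–Linial bound [19]). *If $q$ has degree at most $k$ on $\{-1,1\}^r$ and $g=\mathbf 1[q\ge0]$, then $\sum_{i=1}^r\Pr[\text{flipping coordinate }i\text{ changes }g]\le8k\sqrt r$.*

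Fact 3 comes from a recent preprint. Section 4.3 also states what our proof gives with Kane's earlier bound [15].

For a set $V$ of coordinates, let $x^{V\leftarrow y}$ be $x$ with those coordinates replaced by $y$. Put $I(V)=\Pr[f(x)\ne f(x^{V\leftarrow y})]$, for independent uniform $x,y$. Part (c) below uses the argument of Peres [20], as in [6].

**Lemma 2.**

*(a) $I(V\cup V')\le I(V)+I(V')$.*

*(b) At most $(8k/\eta)^2$ coordinates $i$ satisfy $I(\{i\})\ge\eta$.*

*(c) Let $1/\rho$ be an integer. If $B$ contains each coordinate of a fixed set independently with probability $\rho$, then $\mathbb E\,I(B)\le16k\sqrt\rho$.*

*Proof.* For (a), resample $V$ and then $V'$. The intermediate point is uniform.

The function $\operatorname{sgn}q$ is determined by $\mathbf 1[q\ge0]$ and $\mathbf 1[-q\ge0]$, so it satisfies Fact 3 with constant 16. Resampling a coordinate flips it with probability $1/2$. Conditioning on the other coordinates, the sum of $I(\{i\})$ over any $r$ coordinates is therefore at most $8k\sqrt r$. This gives (b).

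For (c), put each coordinate of the fixed set in one of $1/\rho$ blocks at random, and mark it with probability $1/2$. Multiply the marked coordinates of $x$ in block $j$ by $w_j\in\{-1,1\}$. As a function of $w$, the value of $f$ is the sign of a polynomial of degree at most $k$. So flipping a random $w_j$ changes it with probability at most $16k\sqrt\rho$. The two points involved have the law of $(x,x^{B\leftarrow y})$. □

## 3 REPRESENTATION BY CONTEXTS

In this section, a set $H$ of variables is given. Write $x=(h,z)$, where $h=(o[H],o'[H])$ and $z$ consists of the remaining coordinates, which we call *free*. We call $h$ a *context*, and write $P_h(z)=P(h,z)$ for any function $P$ of $x$.

**Definition 3** (fit). *Let $P=U^\Delta$ and $0<\lambda\le1$. The utility $U$ $\lambda$-fits the context $h$ if $P_h\equiv0\iff p_h\equiv0$, and*
$$e_h(U):=\mathbb E_z\big[\,|P_h|-f_hP_h\,\big]\le\lambda\|P_h\|.$$

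The integrand is nonnegative, and $u$ fits every context. The condition is relative to $\|P_h\|$, so contexts in which the utility barely varies count as much as the others. We first turn a badly fitted context into a sparse linear constraint. Put $\mu=3^{-k}\lambda/8$ and $\zeta=\mu/(3\lceil\sqrt s\rceil)$.

**Lemma 3.** *Suppose $e_h(U)\ge(\lambda/2)\|P_h\|$. With probability $1-\delta$, in time polynomial in $n,1/\zeta,\log(1/\delta)$ and the size of $U$, one can compute a polynomial $\tilde g(z)$ such that*
$$\|\tilde g\|\le3,\qquad\langle\tilde g,P_h\rangle\le0,\qquad\langle\tilde g,p_h\rangle\ge\mu\|p_h\|.\tag{1}$$
*All but $O(\zeta^{-2})$ of its monomials occur in $P_h$.*

*Proof.* Let $g=f_h-(1-\lambda/4)\operatorname{sgn}P_h$. Then $|g|\le2$, and by Fact 1,
$$\langle g,p_h\rangle\ge\tfrac\lambda4\mathbb E|p_h|\ge2\mu\|p_h\|,\qquad
\langle g,P_h\rangle=-e_h(U)+\tfrac\lambda4\mathbb E|P_h|\le-\tfrac\lambda4\|P_h\|.$$
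The function $g$ is a combination of four $\pm1$-valued functions that we can query, with weights of absolute value at most $1/2$. Apply Fact 2 to each with threshold $\zeta/2$. The resulting list contains all monomials whose coefficient in $g$ has absolute value at least $\zeta$.

Add the monomials of $P_h$ to the list. Estimate the listed coefficients of $g$ by sampling, with total Euclidean error at most $\zeta$, and let $\tilde g$ have these coefficients, taken to be dyadic rationals. Then $\|\tilde g\|\le2+\zeta$ and $|\langle\tilde g-g,P_h\rangle|\le\zeta\|P_h\|$. Since $p_h$ has at most $2s$ monomials,
$$|\langle\tilde g-g,p_h\rangle|\le\zeta(1+\sqrt{2s})\|p_h\|\le\mu\|p_h\|.$$
This gives (1). □

Generating monomials from the Fourier spectrum of the current errors is Jackson's idea [14]. To cope with arbitrary weights, we combine it with a rescaled perceptron [8], using multi-rank updates as in [5, 13]. Rescaling the whole coefficient space would cost $n^{\Theta(k)}$. We show that a much smaller family of operators is enough.

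Let $\varphi_j(o[H])$ be the vector of all monomials on $H$ of degree at most $k-j$. Every utility of degree at most $k$ can be written uniquely as
$$U(o)=\sum_{A\cap H=\emptyset,\ |A|\le k}\big(c_A\cdot\varphi_{|A|}(o[H])\big)\,o^A.$$
We call the vectors $c_A$ the *rows* of $U$, and store only the nonzero ones.

**Definition 4** (block operator). *A block operator $R=(R_0,\dots,R_k)$ acts on utilities by $c_A\mapsto R_{|A|}c_A$. Its trace, determinant and rank are defined to be those of the matrix $R_0\oplus\dots\oplus R_k$, whose order is $D\le(k+1)(|H|+1)^k$.*

Block operators create no new rows, and semidefinite inequalities between their matrices also hold between the operators.

Let $L_h$ be the linear map $U\mapsto(U^\Delta)_h$. For $h=(h_1,h_2)$, orthonormality shows that $L_h^*L_h$ is the block operator $S_h$ given by
$$S_{h,0}=(\varphi_0(h_1)-\varphi_0(h_2))(\varphi_0(h_1)-\varphi_0(h_2))^{\mathsf T},$$
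$$S_{h,j}=\varphi_j(h_1)\varphi_j(h_1)^{\mathsf T}+\varphi_j(h_2)\varphi_j(h_2)^{\mathsf T}\qquad(j\ge1).$$
In particular, $\operatorname{tr}S_h\le4D$.

**Proposition 1.** *Let $0<\alpha<1$. In time $\mathrm{poly}(n,s,D,1/\mu,1/\alpha,\log(1/\delta))$, one can compute a utility $U$ of degree at most $k$, with $O(sD^3/\mu^4)$ monomials, which with probability $1-\delta$ $\lambda$-fits all but a fraction $\alpha$ of the contexts.*

*Proof.* We describe a test and an update rule, and then bound the number of updates.

*Test.* Draw uniform contexts. For each, decide whether $p_h\equiv0$ by random queries; if not, $f_h\ne0$ with probability at least $9^{-k}/2$, by Fact 1. Estimate $e_h(U)$ within $(\lambda/4)\|P_h\|$ by a median of means; the integrand has variance at most $4\|P_h\|^2$. Report $h$ if

- (i) $p_h\equiv0$ and $P_h\not\equiv0$, or
- (ii) $p_h\not\equiv0$ and the estimate is at least $(3\lambda/4)\|P_h\|$.

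Case (ii) includes $P_h\equiv0$, and Lemma 3 applies to it. Every drawn context that is not fitted is reported. If nothing is reported, return $U$. With $O(\alpha^{-1}\log(1/\delta'))$ contexts, a utility that fails on more than a fraction $\alpha$ is returned with probability at most $\delta'$. For now, assume that all randomized steps succeed.

*Updates.* We maintain the orthogonal projection $\Pi$ onto the common kernel of the $S_h$ reported in case (i). It is a block operator, initially the identity, and $\Pi u=u$. We also maintain a positive definite block operator $R$. At the start, and after each report of type (i), we set $R=\mathrm{Id}$ and $U=0$.

Write $S'_h=\Pi S_h\Pi$. On a report of type (ii) we have $\langle u,S'_hu\rangle=\|p_h\|^2\ge1$, because $p_h$ is a nonzero integer polynomial. So there is an integer power $a$ of two with
$$\tfrac14<a^2\operatorname{tr}(R^{-1}S'_h)\le1,\qquad\text{and hence}\qquad a^2S'_h\preceq R.\tag{2}$$
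Compute $\tilde g$ by Lemma 3, and set
$$U\leftarrow U+aR^{-1}\Pi L_h^*\tilde g.$$
A *phase* consists of $T=\lceil(30D/\mu)^2\rceil$ consecutive updates of this kind, with data $a_l,h_l$. At its end, set
$$R\leftarrow R+\frac1T\sum_{l=1}^Ta_l^2S'_{h_l},\qquad U\leftarrow0.$$

*Number of updates.* The operator $R$ commutes with $\Pi$, so $\Pi U=U$ at all times. Each report of type (i) therefore lowers the rank of $\Pi$, and there are at most $D$ of them. Consider the phases between two such reports.

Within a phase, put $\Phi=\langle u,Ru\rangle$. By (2), the operator $aL_h\Pi R^{-1/2}$ has norm at most 1. By (1), an update thus increases $\langle U,RU\rangle$ by at most $2a\langle\tilde g,P_h\rangle+\|\tilde g\|^2\le9$. It increases $\langle u,RU\rangle$ by $a\langle\tilde g,p_h\rangle\ge\mu a\|p_h\|$. The Cauchy–Schwarz inequality gives
$$\mu\sum_la_l\|p_{h_l}\|\le3\sqrt{T\Phi}.$$
Also $a_l\|p_{h_l}\|\le\sqrt\Phi$ by (2). So the change of $R$ at the end of the phase increases $\Phi$ by
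$$\frac1T\sum_la_l^2\|p_{h_l}\|^2\le\frac{3\Phi}{\mu\sqrt T}\le\frac{\Phi}{10D}.$$
It multiplies $\det R$ by at least $5/4$, by (2) and the inequality $\det(\mathrm{Id}+E)\ge1+\operatorname{tr}E$ for $E\succeq0$.

At all times, $R=\mathrm{Id}+\sum_lb_lS'_{h_l}$ with $b_l\ge0$. Since $\langle u,S'_{h_l}u\rangle\ge1$, we have $\sum_lb_l\le\Phi$. Hence $\det R\le(\operatorname{tr}R/D)^D\le(1+4\Phi)^D\le(5\Phi)^D$. After $r$ phases,
$$(5/4)^r\le(5\|u\|^2)^De^{r/10}.$$
By Lemma 1, $r=O(Ds\log(2s))$. The total number of tests is thus $O(TD^2s\log(2s))$. We share the failure probability $\delta$ among the randomized steps, and abort if the time bound is exceeded.

*Size.* An update creates $O(\zeta^{-2})$ new rows, and $U$ is reset after $T$ updates. So $U$ always has $O(DT/\zeta^2)=O(sD^3/\mu^4)$ monomials.

The matrix $\Pi$ is computed from an integer matrix of order $D$ with entries $O(D)$. By (2), $1/(16D)<a^2\le\Phi$, and $\log\Phi$ is polynomially bounded. Thus $R$ is a sum of polynomially many matrices with a common denominator, all of polynomial bit size. Within a phase, $U$ is the image of a dyadic vector under the fixed operator $R^{-1}\Pi$. All arithmetic therefore takes polynomial time. □

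## 4 LEARNING

A utility can fit a context and still rank it badly.

**Example 2.** *Let $P_h=1+z_1$, and suppose that $f_h=1$ whenever $z_1=1$. Then $e_h(U)=0$, although $P_h$ predicts a tie on half of the pairs. If $f_h$ hardly depends on $z_1$, fixing $z_1=1$ repairs the prediction.*

We will put in $H$ all variables on which $f$ depends noticeably, and repair $U$ by fixing free coordinates. The difficulty is that the coordinates to be fixed depend on the context. To obtain a single GAI-decomposition, we need one small set that serves most contexts. Its size must not depend on $|H|$, since it will determine the choice of $H$.

### 4.1 A Dimension-Free Bound

Let $(Q_i)$ be a finite family of functions on a cube of any dimension, each a sum of squares of polynomials of degree at most $k$. Call $i$ *$\tau$-heavy at $h$* if $Q_i(h)>\tau\sum_jQ_j(h)$. Fewer than $1/\tau$ indices are heavy at any one point. We show that a bounded number of indices also accounts for almost all points together. Lovett, Wu and Zhang [17] make a similar use of small-set expansion, to show that few rules of a decision list matter.

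**Proposition 2.** *Let $0<\alpha,\tau\le1/2$. There is an integer $N=(2^k/(\alpha\tau))^{O(1)}$, depending only on $k,\alpha,\tau$, with the following property. Draw $N$ uniform points, and let $J$ be the set of indices that are $\tau$-heavy at one of them. With probability at least $1-2\alpha$ over $J$ and a further uniform point $h$, all indices that are $\tau$-heavy at $h$ belong to $J$.*

*Proof.* Put $G=16^k/(\alpha^2\tau)$ and $\pi=(5G^2)^{-7}$. Let $\pi_i$ be the probability that $i$ is heavy, and call $i$ *rare* if $\pi_i<\pi$. Let $E$ be the set of points at which some rare index is heavy, and label each point of $E$ by one such index. We claim that $E$ has measure at most $\alpha$. Suppose not.

Let $r=\lceil16\ln(2G)\rceil$. Draw independent uniform points $h^0,h^1$, and put each coordinate independently in one of $r$ blocks at random. For $w\in\{0,1\}^r$, let $h(w)$ agree with $h^{w_j}$ on block $j$. Each $h(w)$ is uniform. The points $h(w),h(w')$ are $\sigma$-correlated with $\sigma=1-\operatorname{dist}(w,w')/r$, where $\operatorname{dist}$ is the Hamming distance.

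Fix $h^0,h^1$ and the blocks. A polynomial of degree at most $k$ in $h(w)$ has degree at most $k$ in $w$. So $Q_i(h(w))=\psi(w)^{\mathsf T}M_i\psi(w)$, where $M_i\succeq0$ and $\psi(w)$ is the vector of monomials of degree at most $k$. The number of these is
$$d=\sum_{j\le k}\binom rj\le16^k(1+1/16)^r\le16^ke^{r/16}.$$
Let $M=\sum_iM_i$, with pseudoinverse $M^+$. The range of $M_i$ lies in that of $M$, so $M_i\preceq\operatorname{tr}(M^+M_i)\,M$. An index that is heavy at some $h(w)$ therefore has $\operatorname{tr}(M^+M_i)>\tau$. These traces sum to $\operatorname{rank}M\le d$. Hence at most $d/\tau$ labels occur among the points $h(w)$.

Now draw $w,w'$ independently and uniformly. Let $c$ be the probability, over all the choices, that $h(w)$ and $h(w')$ lie in $E$ and have the same label. The Cauchy–Schwarz and Jensen inequalities give
$$c\ge\alpha^2\tau/d\ge e^{-r/16}/G.$$
On the other hand, $\operatorname{dist}(w,w')<r/4$ with probability at most $e^{-r/8}$, by Hoeffding's inequality. Otherwise $\sigma\le3/4$. The label classes are disjoint and have measures $\nu_i<\pi$, so Fact 1 gives
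$$c\le e^{-r/8}+\sum_i\nu_i^{8/7}\le e^{-r/8}+\pi^{1/7}.$$
Since $2G\le e^{r/16}\le2.2\,G$, the two bounds imply $\pi^{1/7}\ge e^{-r/16}/(2G)\ge1/(4.4\,G^2)$. This contradicts the choice of $\pi$ and proves the claim.

Finally, take $N=\lceil1/(\alpha\tau\pi)\rceil$. Since $\sum_i\pi_i\le1/\tau$, the probability that some non-rare index is heavy at $h$ but missing from $J$ is at most $e^{-\pi N}/\tau\le\alpha$. □

### 4.2 From Fitting to Ranking

We fix the parameters in the following order:
$$\alpha=\frac1{\lceil320k/\varepsilon\rceil},\qquad m=\frac{2\cdot9^k}{\alpha},\qquad\rho=\Big(\frac{\alpha}{16k^2m}\Big)^2,\qquad\tau=\frac{\alpha\rho}4.$$
We then take $N$ from Proposition 2, and put
$$\eta=\frac{\alpha\tau}{kNm},\qquad\gamma=(\alpha\rho)^k,\qquad\lambda=\frac{\alpha\gamma}{4m}.$$
They depend only on $k$ and $\varepsilon$. The numbers $m,N,1/\rho,1/\eta$ are $(2^k/\varepsilon)^{O(1)}$, and $1/\lambda=(2^k/\varepsilon)^{O(k)}$.

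In this subsection we assume that $I(\{i\})\le\eta$ for every free coordinate $i$. For a polynomial $P$ and a set $V$ of free coordinates, define
$$\|P\|_{x,V}^2=\mathbb E_y\,P(x^{V\leftarrow y})^2.$$
The next lemma finds a set $V$ whose resampling rarely changes $f$, but recovers a definite share of the norm of $P_h$.

**Lemma 4.** *Let $P$ be an explicit polynomial in $x$ of degree at most $k$. In time polynomial in $n$, $2^k/\varepsilon$ and the size of $P$, one can draw a set $V$ of free coordinates such that*

*(a) $\mathbb E\,I(V)\le2\alpha/m$;*

*(b) $\|P\|_{x,V}\ge\gamma\|P_h\|$ with probability at least $1-35k\alpha$ over $V$ and an independent uniform $x=(h,z)$.*

*Proof.* Write $P=\sum_Aq_A(h)z^A$, where $A$ ranges over sets of at most $k$ free coordinates. We construct $\emptyset=V_0\subseteq\dots\subseteq V_k=V$. Given $V_j$, put
$$\mathcal A_j=\{A:|A\cap V_j|\ge j\},\qquad W_j(h)=\sum_{A\in\mathcal A_j}q_A(h)^2,\qquad O_j(h)=\sum_{A\in\mathcal A_j,\ A\not\subseteq V_j}q_A(h)^2.$$
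Then $W_0(h)=\|P_h\|^2$ and $O_k=0$.

For $j<k$, assign each $A$ occurring in $O_j$ to the first coordinate of $A\setminus V_j$. Let $Q_i$ be the sum of the $q_A^2$ assigned to $i$, so that $\sum_iQ_i=O_j$. Draw $J_j$ for this family as in Proposition 2. Draw $B_j$ by including each free coordinate independently with probability $\rho$. Set $V_{j+1}=V_j\cup J_j\cup B_j$.

We have $|J_j|\le N/\tau$. By Lemma 2,
$$\mathbb E\,I(V)\le16k^2\sqrt\rho+kN\eta/\tau=2\alpha/m,$$
which is (a).

For (b), note that a set assigned to a coordinate of $V_{j+1}$ belongs to $\mathcal A_{j+1}$. By Proposition 2, except with probability $2\alpha$,
$$W_{j+1}(h)\ge\sum_{i\text{ heavy at }h}Q_i(h)+\sum_{i\text{ not heavy at }h}Q_i(h)\,\mathbf 1[i\in B_j].$$
Given $h$ and $V_j$, the right side has mean at least $\rho O_j(h)$ and variance at most $\rho\tau O_j(h)^2$. By Chebyshev's inequality, it is below $\rho O_j(h)/2$ with probability at most $4\tau/\rho=\alpha$. So, except with probability $3k\alpha$,
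$$W_{j+1}(h)\ge\rho\,O_j(h)/2\qquad\text{for all }j<k.\tag{3}$$

Fix $h$ and $V_0,\dots,V_k$ satisfying (3). Let $j$ be the first index with $O_j(h)\le\alpha W_j(h)$, which exists because $O_k=0$. By (3),
$$W:=W_j(h)\ge(\alpha\rho/2)^k\|P_h\|^2.$$
Consider the part of degree at least $j$ of the polynomial $y\mapsto P(x^{V_j\leftarrow y})$. It comes exactly from the sets $A\in\mathcal A_j$, and we split it in two. The sets contained in $V_j$ give a polynomial that does not depend on $z$ and has squared norm at least $(1-\alpha)W$. The others give a polynomial whose squared norm has mean $O_j(h)\le\alpha W$ over $z$.

By Markov's inequality, the second polynomial has norm at most $\sqrt W/4$, except with probability $16\alpha$. When it does,
$$\|P\|_{x,V_j}\ge(\sqrt{1-\alpha}-1/4)\sqrt W\ge\sqrt W/2.$$
Finally, $\|P\|_{x,V}^2$ is the average of $\|P\|_{x,V_j}^2$ over the coordinates in $V$. By Markov's inequality again, except with probability $32\alpha$, at least half of the averaged terms are at least $W/4$. Then $\|P\|_{x,V}^2\ge W/8\ge\gamma^2\|P_h\|^2$. The total failure probability is at most $(3k+32)\alpha\le35k\alpha$. □

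**Definition 5** (rounding). *Given $U$, let $P=U^\Delta$. Draw $V$ as in Lemma 4, and independent uniform assignments $y_1,\dots,y_m$ to $V$. Put*
$$P'(x)=\sum_{l=1}^mP(x^{V\leftarrow y_l})=U_1(o)-U_2(o'),$$
*where $U_1$ and $U_2$ are the corresponding sums of restrictions of $U$. The utility $U_1+U_2$ is a rounding of $U$.*

Fixing variables only shrinks scopes. A rounding therefore has a GAI-decomposition on the same scopes as $U$.

**Lemma 5.** *If $U$ has degree at most $k$ and $\lambda$-fits all but a fraction $\alpha$ of the contexts, then its rounding has expected error at most $\varepsilon/4$.*

*Proof.* Draw a uniform $x=(h,z)$, and write $x_l=x^{V\leftarrow y_l}$. We exclude five events.

1. The context $h$ is not fitted. This has probability at most $\alpha$.
2. $\|P\|_{x,V}<\gamma\|P_h\|$. This has probability at most $35k\alpha$, by Lemma 4(b).
3. $|P(x_l)|<\|P\|_{x,V}/2$ for all $l$. By Fact 1, this has probability at most $(1-9^{-k}/2)^m\le\alpha$.
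4. $f(x_l)\ne f(x)$ for some $l$. This has probability at most $2\alpha$, by Lemma 4(a).
5. The context is fitted, but $\sum_l\big(|P(x_l)|-f(x_l)P(x_l)\big)>\gamma\|P_h\|/4$. Given $h$, each $x_l$ is uniform in the context. By Markov's inequality, this has probability at most $4m\lambda/\gamma=\alpha$.

With probability at least $1-40k\alpha$, none of them occurs. In that case, if $p_h\equiv0$, then $P_h\equiv0$ and $P'(x)=0=f(x)$. Otherwise $\|P_h\|>0$, and
$$f(x)P'(x)=\sum_lf(x_l)P(x_l)\ge\sum_l|P(x_l)|-\frac\gamma4\|P_h\|\ge\frac\gamma4\|P_h\|>0.$$
Either way, $\operatorname{sgn}P'(x)=f(x)$.

Now $(U_1+U_2)^\Delta(o,o')=P'(o,o')-P'(o',o)$, and $f(o',o)=-f(o,o')$. So the rounding is correct at $(o,o')$ whenever $P'$ is correct at both $(o,o')$ and $(o',o)$. Its expected error is at most $80k\alpha\le\varepsilon/4$. □

### 4.3 Algorithm

The learner receives $n,k,t,\varepsilon,\delta$, and uses the parameters of Section 4.2.

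> **Algorithm 1: GAI-Elicitation**
>
> 1. For each variable $i$ of the first object, estimate $I(\{i\})$ within $\eta/4$. Let $H$ contain the variables whose estimate is at least $3\eta/4$.
> 2. Compute a utility $U$ by Proposition 1.
> 3. Draw $\lceil\log_2(4/\delta)\rceil$ independent roundings of $U$.
> 4. Estimate their errors within $\varepsilon/4$ on random pairs, and return the one with the least estimate.

**Proposition 3** (main result). *Let the target ranking be induced by a GAI-decomposition of degree at most $k$ with at most $t$ tables and arbitrary real entries. Algorithm GAI-Elicitation uses only comparison queries and runs in time*
$$\mathrm{poly}(n,t,\log(1/\delta))\cdot(2^k/\varepsilon)^{O(k)}.$$
*With probability at least $1-\delta$, it returns a GAI-decomposition of degree at most $k$, with at most $t\,(2^k/\varepsilon)^{O(k)}$ tables and error at most $\varepsilon$.*

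*Proof.* Allow failure probability $\delta/4$ in each step. By antisymmetry of $f$, the two coordinates belonging to a variable have the same value of $I$. So after Step 1, every free coordinate satisfies $I(\{i\})\le\eta$, and every variable in $H$ satisfies $I(\{i\})\ge\eta/2$. By Lemma 2(b),
$$|H|\le(16k/\eta)^2=(2^k/\varepsilon)^{O(1)}.$$
Thus $D$ and $1/\mu$ are both $(2^k/\varepsilon)^{O(k)}$. Since $s=t2^k$, Proposition 1 gives the claimed bounds on the time of Step 2 and on the number of tables of $U$. Rounding preserves the bounds on degree and tables, and the other steps run within the same time bound.

By Lemma 5, each rounding has error at most $\varepsilon/2$ with probability at least $1/2$. So one of them does, except with probability $\delta/4$. Step 4 then returns one of error at most $\varepsilon$. □

The time is polynomial in $n$ and $t$ whenever $k(k+\log(1/\varepsilon))=O(\log(nt))$. This covers $k=\sqrt{\log n}$ and $\varepsilon=2^{-\sqrt{\log n}}$ simultaneously. Running with $\varepsilon/\kappa$ in place of $\varepsilon$ gives error at most $\varepsilon$ under every distribution on pairs whose density relative to the uniform one is at most $\kappa$.

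Fact 3 is used only in Lemma 2. For $k\ge2$, Kane [15] bounds the same sum by $\sqrt r\,(\log r)^{O(k\log k)}2^{O(k^2\log k)}$, which is at most $2^{O(k^2\log k)}r^{3/4}$. With this bound, $1/\rho$ and $|H|$ become $2^{O(k^2\log k)}\varepsilon^{-O(1)}$. So, independently of [19], Proposition 3 holds with the factor $2^{O(k^3\log k)}\varepsilon^{-O(k)}$.

The argument also applies to classification.

**Corollary 1.** *Threshold functions of real polynomials of degree at most $k$ with at most $s$ monomials are learnable with membership queries under the uniform distribution, in time $\mathrm{poly}(n,s,\log(1/\delta))\,(2^k/\varepsilon)^{O(k)}$. The hypothesis is a threshold function of degree at most $k$.*

*Proof.* Shift the constant term slightly so that the polynomial $p$ never vanishes, and make $p$ integral as in Lemma 1. Repeat the proof on single objects, with $U^\Delta$ replaced by $U$. Then $L_h$ is restriction to $h$, and $L_h^*L_h$ is the block operator with blocks $\varphi_j(h)\varphi_j(h)^{\mathsf T}$. Use $P'$ itself as the rounding. □

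## 5 THE NEED FOR THE ASSUMPTIONS

The learner of [3] is passive and distribution-free. We now give evidence that neither property is compatible with our running time. A *$k$-junta* is a Boolean function of $k$ unknown variables. Learning juntas from uniform examples in polynomial time, for unbounded $k$, is a long-standing open problem; the algorithm of [21] takes time about $n^{0.6k}$. For arbitrary distributions, Vardi [22] derives the hardness of learning juntas from subexponential LWE. Part (b) below adapts the signature method of Angluin and Kharitonov [1].

**Proposition 4.** *Let $k(n)=\lfloor\sqrt{\log_2n}\rfloor$. Suppose that rankings with $t$ tables and degree $k(n)$ are learnable in time $\mathrm{poly}(n,t)$ with $\varepsilon=\delta=1/200$.*

*(a) If the learner works for uniform pairs from random examples alone, then $k(r)$-juntas on $r$ variables are learnable from uniform examples in polynomial time, to error $1/10$ with probability $4/5$.*

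*(b) If it works for every distribution on pairs, from random examples and comparison queries, then the same juntas are learnable in this sense from random examples under every distribution. Here we assume a stateless signature scheme that is existentially unforgeable under chosen-message attacks by polynomial-size circuits.*

*Proof.* (a) A junta $g$ is a utility with one table, and two labelled examples give one comparison. Run the learner, and then draw a fresh labelled reference object. Predict the label of the reference for objects that the hypothesis ties with it, and the opposite label for the others. The expected error is at most $\varepsilon+\delta=1/100$, and Markov's inequality gives the claim.

(b) Generate keys with security parameter $r$. An object $o$ consists of a message $z$ of $r$ bits, a candidate signature, and a value for each gate of a verification circuit of fan-in two. It has $n=\mathrm{poly}(r)$ bits. Let $w(o)$ count the violated gate equations, including the requirement that the circuit accept. Call $o$ *valid* if $w(o)=0$.

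Let $b(o)\in[0,2^n)$ be the integer encoded by $o$, and let $K$ be $2^n$ times the number of equations. Put
$$u(o)=g(z)+2\,w(o)\,(K+b(o)),$$
where $g$ takes values in $\{0,1\}$. This utility has polynomially many tables. For large $r$, its degree is at most $\max(k(r),4)\le k(n)$.

If two distinct objects are not both valid, their values of $w\cdot(K+b)$ are distinct integers. So they can be compared without knowing $g$. Two valid objects are compared by $g$.

Sign the messages of independent examples of $g$ to produce pairs of valid objects, and run the learner on these pairs. Every query can be answered, unless it contains a valid object whose message was never signed. Such an object is a forgery. It appears with negligible probability, since the labelled examples can be fixed as advice to the forging circuit. Conclude as in (a), signing each message whose label is to be predicted. □

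## 6 CONCLUSION

Chosen comparisons are enough to learn a GAI ranking on uniform pairs without enumerating the possible scopes, whatever the magnitudes of the table entries. At fixed accuracy, the degree that can be handled in polynomial time rises from a constant to order $\sqrt{\log n}$. The number of tables returned exceeds the bound $t$ by a factor that depends only on $k$ and $\varepsilon$.

Our result does not replace the learner of [3] when examples cannot be chosen or the distribution is arbitrary, and its dependence on $\varepsilon$ is worse. The constants in the exponents are large, and we have not optimized them. We leave open whether time $\mathrm{poly}(n,t,2^k,1/\varepsilon)$ is achievable, which would remove the restriction on the degree altogether.

## REFERENCES

[1] D. Angluin and M. Kharitonov, 'When won't membership queries help?', *J. Computer and System Sciences*, **50**, (1995).

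[2] F. Bacchus and A. Grove, 'Graphical models for preference and utility', in *Proc. UAI*, (1995).

[3] D. Bigot, H. Fargier, J. Mengin, and B. Zanuttini, 'Using and learning GAI-decompositions for representing ordinal rankings', HAL hal-00946859, (2012).

[4] D. Braziunas and C. Boutilier, 'Local utility elicitation in GAI models', in *Proc. UAI*, (2005).

[5] D. Dadush, L. Végh, and G. Zambelli, 'Rescaling algorithms for conic feasibility', *Mathematics of Operations Research*, **45**, (2020).

[6] I. Diakonikolas, P. Harsha, A. Klivans, R. Meka, P. Raghavendra, R. Servedio, and L.-Y. Tan, 'Bounding the average sensitivity and noise sensitivity of polynomial threshold functions', in *Proc. STOC*, (2010).

[7] I. Diakonikolas, R. Servedio, L.-Y. Tan, and A. Wan, 'A regularity lemma and low-weight approximators for low-degree polynomial threshold functions', *Theory of Computing*, **10**, (2014).

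[8] J. Dunagan and S. Vempala, 'A simple polynomial-time rescaling algorithm for solving linear programs', *Mathematical Programming*, **114**, (2008).

[9] Y. E. Erginbas, J. S. Kang, E. Polito, and K. Ramchandran, 'Adaptive sparse Möbius transforms for learning polynomials', arXiv:2602.06246, (2026).

[10] C. Gonzales and P. Perny, 'GAI networks for utility elicitation', in *Proc. KR*, (2004).

[11] J. Håstad, 'On the size of weights for threshold gates', *SIAM J. Discrete Mathematics*, **7**, (1994).

[12] M. Herin, P. Perny, and N. Sokolovska, 'Learning GAI-decomposable utility models for multiattribute decision making', in *Proc. AAAI*, (2024).

[13] R. Hoberg and T. Rothvoss, 'An improved deterministic rescaling for linear programming algorithms', in *Proc. IPCO*, (2017).

[14] J. Jackson, 'An efficient membership-query algorithm for learning DNF with respect to the uniform distribution', *J. Computer and System Sciences*, **55**, (1997).

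[15] D. Kane, 'The correct exponent for the Gotsman–Linial conjecture', *Computational Complexity*, **23**, (2014).

[16] E. Kushilevitz and Y. Mansour, 'Learning decision trees using the Fourier spectrum', *SIAM J. Computing*, **22**, (1993).

[17] S. Lovett, K. Wu, and J. Zhang, 'Decision list compression by mild random restrictions', in *Proc. STOC*, (2020).

[18] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[19] OpenAI, 'Average sensitivity of polynomial threshold functions', preprint, github.com/openai/math, (September 2026).

[20] Y. Peres, 'Noise stability of weighted majority', arXiv preprint, (2004).

[21] G. Valiant, 'Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem', *J. ACM*, **62**, (2015).

[22] G. Vardi, 'Hardness of learning juntas and decision trees from subexponential LWE', arXiv:2611.41514, (2026).
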